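# The Generic Identifiability Limit of CANDECOMP/PARAFAC Models with Constant Modulus Factors, for Large Arrays and Long Data Blocks

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many components can a CANDECOMP/PARAFAC (CP) model have and remain identifiable, when one or more of its factor matrices have constant modulus (CM) entries? We study this question for generic complex factors, none of which needs to have full column rank. In two explicit ranges of formats, we prove that there are finitely many decompositions if and only if the real unknowns do not outnumber the real data. The decomposition is unique if this count leaves room for one more component. The first range consists of large arrays, and the second of arrays with a long CM mode. Together they contain every format of order at least three whose sizes are all at least 6250 and whose longest mode is CM. For the bilinear model with $K$ sensors and $K<F<2K$ generic CM sources, finiteness requires exactly $\lceil F(2K-1)/(2K-F)\rceil$ samples, and one more sample gives uniqueness. Uniqueness at the single borderline number of components, or of samples, is not settled in general.**

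***Index Terms*—CANDECOMP, constant modulus, identifiability, PARAFAC, secant varieties, underdetermined mixtures, uniqueness.**

## I. Introduction

A blind receiver observes a matrix $\mathbf X=\mathbf A\mathbf B^T$ and must recover both the $F$ transmitted sequences in the columns of $\mathbf A$ and the mixing matrix $\mathbf B$. Two kinds of structure are commonly used to make this possible. The first belongs to the signals: phase and frequency modulation give the entries of $\mathbf A$ constant modulus (CM). The second comes from diversity. In a spread-spectrum uplink with several antennas, the data follow the CANDECOMP/PARAFAC (CP) model

$$x_{i,j,k}=\sum_{f=1}^F a_{i,f}\,b_{j,f}\,c_{k,f},$$

where $i,j,k$ index $I$ symbols, $J$ antennas and $K$ chips [3]. Kruskal's theorem [2] then guarantees uniqueness for moderate $F$.

Jiang and Sidiropoulos [1] treated the two kinds of structure together. Assuming that one factor has full column rank, they gave necessary and sufficient uniqueness conditions for CP models, for bilinear CM models, and for a combination of the two. They left open the general case, in which CM constraints are imposed on one or more modes and no factor is assumed to have full column rank. This case determines how much the constraints are worth. An unconstrained CP decomposition cannot be unique for $F>JK$, whereas with CM sources a count of unknowns leaves room for up to $2JK-1$ components.

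For the bilinear CM model with a mixing matrix of full column rank, on the order of $F^2$ samples are known to suffice [4], [5]. Yao and Giannakis [6] give local and global identifiability conditions for the bilinear model. Wax [7] used dimension arguments to study the localization of constrained sources with a known array manifold. For unconstrained CP, generic uniqueness is studied through secant varieties [8], [9].

The closest general result that we know is due to Taveira Blomenhofer and Casarotti [10]. If a component has $D$ real parameters and the array has $n_{\rm data}$ real entries, their theorem gives local identifiability for $F\le n_{\rm data}/D-D$. This leaves about $D$ values of $F$ undecided. It gives no information when $D^2\ge n_{\rm data}$, which is the case for all bilinear models and all sufficiently long data blocks.

We close this gap in two explicit ranges of formats, one for large arrays and one for arrays with a long CM mode. In these ranges, a generic model has finitely many decompositions exactly when $F\le n_{\rm data}/D$. It has a unique decomposition when $F\le n_{\rm data}/D-1$. The order of the array is arbitrary, and every mode other than the distinguished CM mode may be CM or unconstrained. For example, take 100 CM symbols, 8 antennas and 8 chips. Our results show that generic uniqueness holds exactly for $F\le 99$. Without the CM constraint the limit is 49 [8], and Kruskal's condition stops at 14.

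The proofs use a feature of the CM constraint. Each unknown phase contributes one column to the Jacobian, and in a suitable limit this column can be moved within a plane almost independently of the other columns. That freedom turns approximate rank estimates for unconstrained CP into exact statements for the constrained model.

Section II defines the model. Section III reduces identification to a rank computation. Section IV states and proves the main results, and Section V works out special cases. Section VI concludes, and the Appendix proves two lemmas.

### A. Notation

The standard basis vectors are $e_i$, and $\otimes$ is the tensor product. The entrywise inverse of a vector $t$ is $t^{-1}$, and $t|_R$ is its restriction to the index set $R$. A property of complex parameters holds *generically* if it holds outside a proper algebraic subset. For the real parameters of the model, generically means outside a set of measure zero. The slices along the first mode of an array are called its *rows*.

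## II. CP Model with CM Constraints and Problem Statement

Let $q\ge1$ and $n_1,\dots,n_q\ge2$. We consider complex $I\times n_1\times\dots\times n_q$ arrays

$$\underline{\mathbf X}=\sum_{f=1}^F\kappa_f\;a_f\otimes b_{1,f}\otimes\dots\otimes b_{q,f},\qquad \kappa_f\in\mathbb C. \tag{1}$$

The first mode is CM, meaning that every entry of every $a_f$ has modulus one. Each remaining mode is declared either CM or *free*, that is, unconstrained. Put

$$N=\prod_{j=1}^q n_j,\qquad d=\sum_{j=1}^q(n_j-1),\qquad d_0=\sum_{j\text{ free}}(n_j-1),$$

$$m=d+d_0,\qquad D=I+m+1 .$$

The nonzero summands allowed in (1) form a real manifold of dimension $D$, and the array has $2IN$ real entries.

Two decompositions are regarded as the same if they have the same summands up to order. Competing decompositions have at most $F$ summands and obey the same CM constraints. We ask when a generic model (1) has finitely many decompositions, and when it has only one.

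The inequality

$$FD\le 2IN \tag{2}$$

is necessary for finiteness. Indeed, the Jacobian of the sum has locally constant rank at a generic point. If (2) fails, the constant rank theorem gives a continuum of decompositions. The problem is to prove that (2) is sufficient.

## III. Roadmap of Identifiability Results

We first treat the conjugate of the array as a second, independent array. The conjugate of a number of modulus one is its inverse. Let $W=W^+\oplus W^-$, where each $W^\pm$ is a copy of $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_q}$. A summand together with its conjugate has the form

$$x=t\otimes y^++t^{-1}\otimes y^-\in\mathbb C^I\otimes W,\qquad y^\pm=\kappa^\pm\, b_1^\pm\otimes\dots\otimes b_q^\pm . \tag{3}$$

We now let $t\in(\mathbb C^*)^I$, $\kappa^\pm$ and $b_j^\pm$ be arbitrary, except that $b_j^-=(b_j^+)^{-1}$ in each CM mode. Let $V$ be the closure of the set of vectors (3). It is an irreducible cone that spans $\mathbb C^I\otimes W$.

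These parameters are the complexification of the real parameters in (1). A proper algebraic subset therefore meets the real parameters in a null set, and the real and complex Jacobians have the same rank at a real point. Every competing decomposition of (1) gives a competing decomposition into vectors (3). Hence generic finiteness or uniqueness for (3) implies the same for (1).

Assume, as we may generically, that all factor entries are nonzero. Let $M\subset W$ be spanned by the derivatives of $y^++y^-$ with respect to the independent factor entries other than the first entry of each factor. Then

$$M=U^+\oplus U^-\oplus M^c,\qquad \dim M=m .$$

Here $U^\pm\subset W^\pm$ has dimension $d_0$ and comes from the free modes, while $M^c$ comes from the CM modes. For either sign, projection onto $W^\pm$ maps $U^\pm\oplus M^c$ isomorphically onto a complement of $\mathbb Cy^\pm$ in $T(y^\pm)$. We write $T(y)$ for the $(d+1)$-dimensional tangent space at $y$ to the set of all rank-one tensors.

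A basis of the tangent space to $V$ at $x$ is given by

$$v_i=e_i\otimes(t_iy^+-t_i^{-1}y^-)\ \ (1\le i\le I),\qquad x,\qquad t\otimes\delta^++t^{-1}\otimes\delta^-, \tag{4}$$

where $\delta=\delta^++\delta^-$ runs through a basis of $M$. We call the $v_i$ *phase vectors*. The restrictions to row $i$ of $v_i$, of $x$ and of the last $m$ vectors are already linearly independent.

Let $\mathrm{rk}(I,F)$ be the rank of the $FD$ vectors (4) belonging to $F$ generic summands. It is the real dimension of the set of arrays (1). If it equals $FD$, the sum map on $V^F$ is generically finite onto its image, so a generic model has finitely many decompositions. Our main task is to prove

$$\mathrm{rk}(I,F)=\min(FD,\,2IN). \tag{5}$$

The approximate input is the following version, for several orbits, of the stationarity argument of [10]. That argument goes back to Ådlandsvik [16] and Nenashev [17]. A proof is included in the Appendix.

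***Lemma 1:*** Let a connected algebraic group act irreducibly on a complex vector space $E$. Consider three orbits, not necessarily distinct, of nonzero subspaces of dimension at most $D$. Take $k_1,k_2,k_3$ generic members of these orbits, and let $\Lambda$ be the sum of their dimensions.

1. If $\Lambda\le\dim E-3D^2$, their sum is direct.
2. If $\Lambda>\dim E+3D^2$ and every $k_j\ge D$, they span $E$.

Two further lemmas lead from finiteness to uniqueness, at the cost of one component or one row.

***Lemma 2:*** If $I\ge2$ and $\mathrm{rk}(I,F+1)=(F+1)D$, a generic model with $F$ components has a unique decomposition.

*Proof:* We use [11, Theorem 1.5]. It states that an irreducible nondegenerate variety of dimension $k$ in $\mathbb P^\ell$ is $F$-identifiable if $(F+1)k+F\le\ell$, its Gauss map is generically finite, and its $(F+1)$st secant variety has the expected dimension. Here $F$-identifiable means that a general point of the $F$th secant variety lies on only one $(F-1)$-plane spanned by $F$ points of the variety.

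For $\mathbb P(V)$, only the hypothesis on the Gauss map remains to be checked. By the independence noted after (4), the tangent space at $x$ meets $e_i\otimes W$ exactly in $\mathbb Cv_i$. Another vector (3) with the same tangent space is therefore

$$x'=t'\otimes\alpha y^++(t')^{-1}\otimes\beta y^-,\qquad \alpha t_i'/t_i=\beta t_i/t_i'=:\theta_i .$$

Row $i$ of $x'$ is $\theta_i$ times row $i$ of $x$, and $\theta_i^2=\alpha\beta$. This leaves finitely many possibilities up to scale.

Finally, $F\le 2IN-D=\operatorname{codim}V$. By the trisecant lemma [15], the span of $F$ general points of $\mathbb P(V)$ then contains no other point of $\mathbb P(V)$. The unique plane therefore determines the summands. □

***Lemma 3:*** If $I\ge2$ and $\mathrm{rk}(I-1,F)=F(I+m)$, a generic model with $I$ rows and $F$ components has a unique decomposition.

The proof is in the Appendix and does not use [11].

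## IV. Main Results

The first range of formats consists of large arrays.

***Condition 1:*** $I\ge30$ and $I^2N\ge50D^3$.

For the second range, let $n=\max_jn_j$. Let $\sigma=1$ if every mode is CM, and $\sigma=2$ otherwise. Define

$$p=\frac Nn,\qquad p'=p-\Big\lceil\frac{p-1}{n+1}\Big\rceil,\qquad \rho=\min\Big\{N-p,\ \Big\lfloor\frac{p'm}{\sigma q}\Big\rfloor\Big\}. \tag{6}$$

***Condition 2:*** $I\rho\ge(2N-\rho)(m+1)$.

Section V evaluates these conditions. For instance, Condition 2 holds if $q\ge2$, all $n_j\ge4$, and $I\ge20qn$.

***Theorem 1:*** Suppose that Condition 1 or Condition 2 holds. Then (5) holds for every $F$. A generic model (1) has

1. infinitely many decompositions if $FD>2IN$;
2. finitely many decompositions if $FD\le2IN$;
3. a unique decomposition if $(F+1)D\le2IN$.

The next theorem determines the number of samples needed by a heavily loaded system. It places no largeness assumption on the format.

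***Theorem 2:*** Suppose that $2N-\rho\le F<2N$. Then (5) holds for every $I$. Put

$$I_0=\Big\lceil\frac{F(m+1)}{2N-F}\Big\rceil .$$

A generic model (1) has infinitely many decompositions if $I<I_0$, finitely many if $I=I_0$, and a unique decomposition if $I>I_0$.

By Sections II and III, both theorems follow once (5) is proved. Both proofs pass to limits of the tangent spaces, as is done for unconstrained tensors in [9] and [12]. Rank cannot increase in such a limit.

### A. Proof of Theorem 1 Under Condition 1

Independence of the tangent spaces persists when summands are removed, and spanning persists when summands are added. We may therefore assume that $F$ is $\lfloor2IN/D\rfloor$ or $\lfloor2IN/D\rfloor+1$. Put $c=2IN-FD$, so that $|c|\le D$. We construct a limit of the Jacobian whose left null space has dimension at most $\max(c,0)$.

*Step 1: Dividing the rows and the summands.* Split the rows into groups $R_a$, $a\in\mathbb Z/3$, whose sizes $L_a$ differ by at most one. Put $\ell_a=L_a/I$. Then $L_a\ge10$ and $\ell_a\ge14/45$. Condition 1 gives $N\ge50I\ge1500$. Since $N\le2^d\le2^m$, we have $m\ge11$ and $D\ge42$.

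Solve the circulant system

$$\phi_a+d\,\phi_{a-1}+d_0\,\phi_{a+1}=(m+1)\ell_a . \tag{7}$$

Its eigenvalue on constant vectors is $m+1$, so $\sum_a\phi_a=1$. Its other two eigenvalues have real part $1-m/2$. The vector $(\ell_a-1/3)_a$ has Euclidean norm at most $\sqrt{2/3}/I$. Each entry of a vector in $\mathbb R^3$ with sum zero is at most $\sqrt{2/3}$ times its norm in absolute value. Consequently,

$$\Big|\phi_a-\frac13\Big|\le\frac4{3I}\cdot\frac{m+1}{m-2}\le\frac8{135}.$$

Assign $F_a=2\lfloor\phi_aF/2\rfloor$ summands to *class* $a$. This leaves $G\le5$ summands unassigned. Condition 1 gives $IF\ge100D^2-D$, so

$$L_aF_a\ge\frac{14}{45}\cdot\frac{37}{135}\,IF-2L_a\ge8D^2 .$$

In particular,

$$(L_a-1)F_a\ge7.2D^2,\qquad F_a\ge8D. \tag{8}$$

Define

$$\varepsilon_a=L_a(2N-F)-F_a-dF_{a-1}-d_0F_{a+1}.$$

Equation (7) and the bounds $F_a\le\phi_aF$ give the first of the following relations. The second is a direct computation, and the third follows from the first two:

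$$\varepsilon_a\ge\ell_ac,\qquad \sum_a\varepsilon_a=c+G(m+1),\qquad -D\le\varepsilon_a\le6D. \tag{9}$$

*Step 2: Passing to a limit.* The ambient space is the direct sum of six *blocks* $E_a^\pm=\mathbb C^{R_a}\otimes W^\pm$. To a rank-one tensor $t\otimes y$ in such a block we attach three subspaces:

- the *full space* $\mathbb C^{R_a}\otimes y+t\otimes T(y)$, of dimension $L_a+d$;
- the *partial space*, defined in the same way but with only the free factors of $y$ varying, of dimension $L_a+d_0$;
- the *fiber* $\mathbb C^{R_a}\otimes y$, of dimension $L_a$.

The subspaces of each kind form one orbit of $GL_{L_a}\times\prod_jGL_{n_j}$, and so do the lines $\mathbb C\,t\otimes y$. This group acts irreducibly on the block.

For half of the summands in class $a$, replace $t_i$ by $\zeta^2t_i$ on $R_{a+1}$ and by $\zeta^{-1}t_i$ on $R_{a-1}$. Let $\zeta\to\infty$, rescaling the vectors (4) as needed. The limits are as follows.

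- The phase vectors on $R_{a+1}$ and the vectors with $\delta\in U^+\oplus M^c$ tend to a basis of the full space at $t|_{R_{a+1}}\otimes y^+$ in $E_{a+1}^+$.
- The phase vectors on $R_{a-1}$ and the vectors with $\delta\in U^-$ tend to a basis of the partial space at $t^{-1}|_{R_{a-1}}\otimes y^-$ in $E_{a-1}^-$.
- The phase vectors $v_i$ with $i\in R_a$ are unchanged.
- The vector $x-\sum_{i\in R_{a+1}}v_i+\sum_{i\in R_{a-1}}v_i$ tends to

$$x^\circ=\sum_{i\in R_a}x_i,\qquad x_i=e_i\otimes(t_iy^++t_i^{-1}y^-).$$

For the other half of class $a$, use $\zeta^{-2}$ on $R_{a+1}$ and $\zeta$ on $R_{a-1}$. This gives the same description with $+$ and $-$ exchanged and $t$ inverted. Leave the $G$ unassigned summands unchanged.

Let $\mathbf J$ be the resulting matrix, with $FD$ columns. We add a subscript $g$ to indicate the summand. If $g$ is in class $a$ and $i\in R_a$, the parameter $t_{ig}$ occurs in only two columns of $\mathbf J$, and

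$$t_{ig}\frac{\partial v_{ig}}{\partial t_{ig}}=x_{ig},\qquad t_{ig}\frac{\partial x_g^\circ}{\partial t_{ig}}=v_{ig}. \tag{10}$$

*Step 3: Two estimates in each block.* Each of $E_a^+$ and $E_a^-$ receives $F_{a-1}/2$ full spaces and $F_{a+1}/2$ partial spaces. Call these its *resident spaces*. The sum of their dimensions is

$$\Lambda_a=L_aN-\tfrac12\big(\varepsilon_a+(L_a+1)F_a+L_aG\big).$$

The following statements hold in each block for generic parameters.

*(i) The resident spaces, the full spaces at the projections of the $G$ unassigned summands, and the lines through the projections of the $F_a$ vectors $x_g^\circ$ of class $a$ have a direct sum.*

*(ii) The resident spaces and the $F_a$ fibers $\mathbb C^{R_a}\otimes y_g^\pm$, with $g$ in class $a$, span the block.*

In each statement the subspaces come from different summands, so they are independent generic members of their orbits. In (i), the total dimension falls short of $L_aN$ by

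$$\tfrac12\big((L_a-1)F_a+\varepsilon_a+L_aG\big)-G(L_a+d)\ge3.6D^2-5.5D\ge3D^2 .$$

In (ii), it exceeds $L_aN$ by

$$\tfrac12\big((L_a-1)F_a-\varepsilon_a-L_aG\big)\ge3.6D^2-5.5D>3D^2 .$$

Here we used (8) and (9). By (8), each of the three families in (ii) has at least $D$ members. Lemma 1 now proves both statements.

*Step 4: The left null space detects the phases.* Work on the dense open set where $\mathbf J$ has maximal rank, and let $\mathcal C$ be its left null space. Let $\mathcal S$ be the set of indices $a$ for which $\mathcal C$ does not vanish identically on $E_a^+\oplus E_a^-$. If $\mathcal S$ is empty, then $\mathcal C=0$ and we are done.

Let $a\in\mathcal S$, $i\in R_a$, and let $g$ be in class $a$. We claim that, for generic parameters, some $H\in\mathcal C$ satisfies $H(x_{ig})\ne0$.

The family of column spaces of $\mathbf J$ is invariant under permutations of $R_a$ and under permutations of the summands in either half of a class. It is also invariant under the operation that exchanges $+$ and $-$, inverts $t$, and exchanges the two halves of every class. These symmetries act transitively on the pairs $(i,g)$ under consideration.

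If the claim failed for one pair, it would therefore fail for all of them. Since $\mathcal C$ also annihilates $v_{ig}$, it would annihilate every $e_i\otimes y_g^+$ and every $e_i\otimes y_g^-$. By (ii), it would vanish on both blocks, contrary to $a\in\mathcal S$. This proves the claim.

*Step 5: The exact count.* Restrict $\mathbf J$ to the blocks indexed by $\mathcal S$, and delete the columns that become zero. The resulting matrix $\mathbf J_{\mathcal S}$ has left null space $\mathcal C$. Its columns are:

- bases of the resident spaces of these blocks;
- the vectors $v_{ig}$, $i\in R_a$, and $x_g^\circ$, for $g$ in a class $a\in\mathcal S$;
- for each unassigned summand, its phase vectors on the retained rows and the restrictions of its other $m+1$ columns.

We show that these columns are independent, by the classical device of perturbing a matrix of maximal rank (cf. [13]). At a generic point, any null vector extends to a local analytic solution $u$ of $\mathbf J_{\mathcal S}u=0$. Apply $t_{ig}\,\partial/\partial t_{ig}$ to this equation, and then apply $H\in\mathcal C$. By (10),

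$$u_{ig}\,H(x_{ig})=0,$$

where $u_{ig}$ is the coefficient of $v_{ig}$. Step 4 gives $u_{ig}=0$ for all these pairs.

Project the remaining relation onto each retained block. The contribution of an unassigned summand lies in its full space. By (i), the coefficients of the resident columns and of the $x_g^\circ$ vanish, and the contribution of each unassigned summand is zero in every retained block. By the remark after (4), its coefficients vanish as well.

Thus $\dim\mathcal C$ is the height of $\mathbf J_{\mathcal S}$ minus its width. By (9),

$$\dim\mathcal C=\sum_{a\in\mathcal S}\varepsilon_a-G(m+1)=c-\sum_{a\notin\mathcal S}\varepsilon_a\le c\sum_{a\in\mathcal S}\ell_a\le\max(c,0).$$

This proves (5). □

### B. Proof of Theorem 2

Fix generic $y_f^\pm$. For either sign, any $N$ of these vectors are independent, because rank-one tensors form an irreducible spanning set. Put $r=2N-F$, so that $1\le r\le\rho$.

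In this proof, $t=(t_1,\dots,t_F)$ denotes the parameters of a single row. Its phase vectors span

$$S(t)=\operatorname{Span}\{t_fy_f^+-t_f^{-1}y_f^-:1\le f\le F\}\subset W .$$

Sending at most $N$ of the $t_f$ to infinity and the remaining ones, also at most $N$, to zero shows that $\dim S(t)=F$ generically. The unknowns other than the phases form the space

$$\mathcal D=\mathcal R\oplus\bigoplus_fM_f,\qquad \mathcal R=\bigoplus_f\mathbb C(y_f^++y_f^-),$$

where the sums are external and $\dim\mathcal D=F(m+1)$. Write an element of $\mathcal D$ as $\delta=(\delta_f)_f$. A row defines the map

$$\Phi_t:\mathcal D\to W/S(t),\qquad \Phi_t(\delta)=\sum_f\big(t_f\delta_f^++t_f^{-1}\delta_f^-\big),$$

whose target has dimension $r$.

Call a subspace $\mathcal D'\subset\mathcal D$ *regular* if, for every $j$, the maps of $j$ generic rows have joint rank $\min(jr,\dim\mathcal D')$ on it. If $\mathcal D$ is regular, then

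$$\mathrm{rk}(I,F)=IF+\min\big(Ir,\,F(m+1)\big),$$

which is (5).

Call a linear map $\psi$ on a subspace of $\mathcal D$ a *probe* if every subspace $\mathcal K$ of its domain satisfies

$$\operatorname{rank}\Phi_t|_{\mathcal K}\ge\min\big(r,\operatorname{rank}\psi|_{\mathcal K}\big)\quad\text{for generic }t .$$

A restriction of a probe is a probe, and so is a probe followed by a linear map.

*Step 1: Extending regularity.* Let $\psi$ be a probe on $\mathcal D''$ with rank at least $r$ and with regular kernel $\mathcal D'$. We show that $\mathcal D''$ is regular.

Put $j_0=\lfloor\dim\mathcal D'/r\rfloor$. The first $j_0$ rows are jointly surjective on $\mathcal D'$, so their common kernel $\mathcal K$ in $\mathcal D''$ satisfies $\mathcal K+\mathcal D'=\mathcal D''$. Hence $\psi$ has rank at least $r$ on $\mathcal K$, and row $j_0+1$ contributes rank $r$.

From then on, the common kernel meets $\mathcal D'$ trivially, so $\psi$ is injective on it. Each later row contributes the smaller of $r$ and the dimension of the current kernel, as required.

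*Step 2: The space $\mathcal R$ is regular.* It suffices to show that a generic row is injective on any given $\mathcal K\subset\mathcal R$ of dimension $k\le r$. Write $\delta_f=\lambda_f(y_f^++y_f^-)$, and choose a set $Q$ of $k$ indices such that $(\lambda_f)_{f\in Q}$ are coordinates on $\mathcal K$.

Since $F-k\le2(N-k)$, the other indices can be split into sets $P^+$ and $P^-$ of size at most $N-k$. Take $t_f=1$ on $Q$ and $t_f=\zeta^{\pm1}$ on $P^\pm$. Modulo $S(t)$, the contribution of $P^+\cup P^-$ to $\Phi_t(\delta)$ has a representative that tends to zero as $\zeta\to\infty$.

The rescaled generators of $S(t)$ tend to $y_f^\pm$ for $f\in P^\pm$, and to $y_f^+-y_f^-$ for $f\in Q$. The representatives for a suitable basis of $\mathcal K$ tend to $y_f^++y_f^-$, $f\in Q$. These $F+k$ vectors are independent, which proves the assertion.

*Step 3: A family of probes.* Let $|Q|\le N-r$ and $w\in(\mathbb C^*)^Q$. We claim that

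$$\psi^+_{Q,w}(\delta)=\sum_{f\in Q}w_f\delta_f^+\quad\bmod\ \operatorname{Span}\{y_f^+:f\in Q\} \tag{11}$$

is a probe. By symmetry, the same then holds for $\psi^-_{Q,w}$.

It suffices to consider a subspace $\mathcal K$ of dimension $k\le r$ on which (11) is injective. The sums in (11) form a $k$-dimensional subspace $E\subset W^+$ that is independent of the $y_f^+$, $f\in Q$. The vectors $y_1^+,\dots,y_F^+$ span $W^+$. We can therefore enlarge $Q$ to a set $P$ of size $N-r$ such that $E$ and the $y_f^+$, $f\in P$, remain independent. Exactly $N$ indices lie outside $P$.

Take $t_f=\zeta^2w_f$ on $Q$, $t_f=\zeta$ on $P\setminus Q$, and $t_f=\zeta^{-1}$ outside $P$. The rescaled generators of $S(t)$ tend to the $y_f^+$, $f\in P$, together with a basis of $W^-$. Moreover,

$$\zeta^{-2}\sum_f\big(t_f\delta_f^++t_f^{-1}\delta_f^-\big)\longrightarrow\sum_{f\in Q}w_f\delta_f^+ .$$

Hence $\Phi_t$ is injective on $\mathcal K$ for large $\zeta$, and so for generic $t$.

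*Step 4: Probing a small group.* Let $|Q|\le p$, and put $M_Q=\bigoplus_{f\in Q}M_f$. Step 3 applies, since $p\le N-r$ by (6). Take $q$ probes $\psi^+_{Q,w}$ with independent generic weights. If $\sigma=2$, also take $q$ such probes of the other sign. We claim that these $\sigma q$ probes are jointly injective on $M_Q$.

The space $M_f$ embeds in $T(y_f^+)/\mathbb Cy_f^+\oplus T(y_f^-)/\mathbb Cy_f^-$, and it embeds in the first summand when $\sigma=1$. It is therefore enough to show that $q$ maps (11) are jointly injective on $\bigoplus_{f\in Q}T(y_f^+)/\mathbb Cy_f^+$. This condition is open among independent tuples of rank-one tensors, so one example suffices.

Consider the cells of the $n_1\times\dots\times n_q$ grid whose index in a longest mode is congruent modulo $n$ to the sum of the other indices. There are $p$ such cells, and any two differ in at least two positions. Let the $y_f^+$, $f\in Q$, be the coordinate tensors of distinct cells of this set.

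A basis of $T(y_f^+)/\mathbb Cy_f^+$ is given by the cells that differ from the cell of $f$ in exactly one position. None of these belongs to the chosen set, and each arises for at most $q$ indices $f$. The joint map therefore splits by cells into matrices with $q$ rows, at most $q$ columns, and independent generic entries. Each of these is injective, which proves the claim.

Next, any $k$ of these probes have joint rank at least

$$\frac{k\,|Q|\,m}{\sigma q} \tag{12}$$

on $M_Q$. To see this, order the probes and let $\iota_j$ be the rank that probe $j$ adds to its predecessors. Then $\sum_j\iota_j=|Q|m$, and a set $A$ of probes has rank at least $\sum_{j\in A}\iota_j$. Generic ranks are invariant under permutations of the probes of one sign and, if $\sigma=2$, under exchange of the signs. Averaging over this transitive group gives (12).

*Step 5: Adding the groups.* Split the $F$ indices as evenly as possible into $h=\lceil F/p\rceil$ groups. Since $F\ge N+p$, we have $h\ge n+1$. Also $F/h\ge p-(p-1)/h$. Every group $Q$ therefore satisfies $p'\le|Q|\le p$, and by (6) the quantity (12) is at least $kr$.

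Rado's theorem [14] says that finitely many subspaces have linearly independent representatives if every $k$ of them span a space of dimension at least $k$. Apply it to $r$ copies of the space of linear functionals supplied by each probe. We obtain $r$ functionals from each probe, all independent on $M_Q$. By joint injectivity, we can extend them to a basis of $M_Q^*$ using further functionals from the same probes. This gives probes $\psi_1,\dots,\psi_{\sigma q}$, each of rank at least $r$, that together form an isomorphism on $M_Q$.

Let $\mathcal D'$ be the sum of $\mathcal R$ and the spaces of the groups already treated, and suppose that it is regular. Every $\psi_j$ vanishes on $\mathcal D'$. Their successive common kernels form a chain from $\mathcal D'\oplus M_Q$ down to $\mathcal D'$, with every step of codimension at least $r$. Applying Step 1 upward along this chain shows that $\mathcal D'\oplus M_Q$ is regular.

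Starting from Step 2 and adding all the groups, we conclude that $\mathcal D$ is regular. □

### C. Proof of Theorem 1 Under Condition 2

Condition 2 forces $\rho\ge1$ and says that (2) holds at $F=2N-\rho$. By Theorem 2, the tangent spaces are independent at this value of $F$, and hence at every smaller value. Theorem 2 also covers $2N-\rho<F<2N$. For $F\ge2N$, the phase vectors of $2N$ summands already span every row, by the limit used above for $S(t)$. Thus (5) holds for all $F$. □

## V. Discussion

### A. Bilinear Decomposition with More Sources Than Sensors

Take $q=1$ with a free mode of size $K\ge2$. Then $m=2K-2$, $p=p'=1$ and $\rho=K-1$. Theorem 2 therefore covers the whole underdetermined range in which identification is possible.

***Corollary 1:*** Let $\mathbf X=\mathbf A\mathbf B^T$, where $\mathbf A$ is a generic $I\times F$ CM matrix and $\mathbf B$ is a generic complex $K\times F$ matrix, with $K<F<2K$. There are finitely many CM factorizations, up to order and phases of the columns, if and only if

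$$I\ge I_0=\Big\lceil\frac{F(2K-1)}{2K-F}\Big\rceil .$$

The factorization is unique if $I>I_0$.

For $F\ge2K$, inequality (2) fails for every $I$. For $K<F\le(2-\epsilon)K$ with fixed $\epsilon>0$, the number of samples needed is linear in $K$. For example, when $K$ is even, $3K/2$ sources are determined by $6K-2$ samples and are not determined by $6K-4$.

### B. Three-Way and Higher-Way Arrays

Consider an $I\times J\times K$ array with $J\le K$. If the last two modes are both free or both CM, then

$$\rho=\big\lfloor(J-1)(J+K-2)/2\big\rfloor .$$

If they are free and $2JK-\rho\le F<2JK$, the sample threshold is $\lceil F(2J+2K-3)/(2JK-F)\rceil$. Treating the same data as a bilinear model with $JK$ sensors would replace $2J+2K-3$ by $2JK-1$. This measures the effect of the additional diversity on CM separation, a question raised in [1].

The following table gives the exact limit of generic uniqueness for the format $100\times8\times8$.

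| CM modes | $D$ | $\rho$ | Largest $F$ satisfying (2) | $I_0$ at this $F$ |
|---|---|---|---|---|
| first | 129 | 49 | 99 | 99 |
| first and second | 122 | 36 | 104 | 96 |
| all three | 115 | 49 | 111 | 98 |

Condition 2 holds in each case. Theorem 1 gives uniqueness below the listed value of $F$ and nonuniqueness above it. Since $I_0<100$, Theorem 2 gives uniqueness at the listed value.

For large arrays whose longest mode is CM, the two conditions leave no gap.

***Corollary 2:*** Suppose that $q\ge2$, every $n_j\ge6250$, and $I\ge\max_jn_j$. Then the conclusions of Theorem 1 hold, whichever of the other modes are CM.

*Proof:* First assume only that $q\ge2$ and all $n_j\ge4$. Then $p\ge4$, $p'\ge p/2$ and $3q\le m\le2qn-1$. It follows from (6) that $\rho\ge pm/(8q)$. If $I\ge20qn$, then

$$I\rho\ge2.5Nm\ge2N(m+1),$$

so Condition 2 holds.

Now let $n\le I\le20qn$. We have $D^3/I^2\le(I+2qn)^3/I^2$. The right side is convex in $I$ and is at most $(2q+1)^3n$ at both endpoints. Since

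$$N\ge6250^{\,q-1}n\ge50(2q+1)^3n,$$

Condition 1 holds. □

The constants have not been optimized. Condition 1 also allows the CM mode to be the shortest. For an $I\times n\times n$ array with $n$ large, it holds whenever $60\sqrt n\le I\le n$.

### C. Limits of the Results

Some restriction on the format is necessary. Take a bilinear model with $I=4$, $F=3$ and a free mode of size $K\ge5$. Inequality (2) holds, and $FD=6K+9$. However, the complex $4\times K$ matrices of rank three have real dimension only $6K+6$, so (5) fails. We have not classified the formats outside Conditions 1 and 2.

Within these conditions, Theorem 1 leaves uniqueness undecided at the single value $F=\lfloor2IN/D\rfloor$. Lemma 3 settles that value in some cases, as in the table. All our statements concern generic factors with continuously distributed phases and noiseless data. They do not cover a prescribed finite alphabet, and they do not provide an efficient algorithm.

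## VI. Conclusions

For generic CP models with at least one CM mode, and for formats satisfying Condition 1 or Condition 2, the count of real parameters is the exact criterion for having finitely many decompositions. It determines the limit of uniqueness to within one component. For heavily loaded models, including all generic bilinear mixtures with $K<F<2K$, it also determines the number of samples needed for uniqueness to within one. In these ranges, this answers the generic form of the question left open in [1], without a full column rank assumption.

## Appendix: Proofs of Lemmas 1 and 3

*Proof of Lemma 1:* We show that if a generic configuration does not have a direct sum, then adding $D-1$ generic members of each orbit makes it span $E$.

Choose a member $U$ that meets the sum $S_0$ of the others nontrivially. Let $S_l$ be obtained from $S_0$ by adding $l$ generic members of each orbit. The numbers $\dim(U\cap S_l)$ are nondecreasing and lie between 1 and $D$. Hence $U\cap S_l=U\cap S_{l+1}$ for some $l\le D-1$.

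Replace one member of $S_l$ by the new member of the same orbit in $S_{l+1}$, and call the resulting sum $S'$. By genericity, $U\cap S'$ and $U\cap S_l$ have the same dimension. Both lie in $U\cap S_{l+1}$, so they are equal. Replacing the members one at a time shows that, for fixed generic $U$, the space $U\cap S_l$ does not depend on the generic choice of the members of $S_l$.

The vectors that lie in $S_l$ for generic choices therefore form a nonzero subspace. This subspace is invariant under the group, so it is $E$. Thus $S_l=E$.

For part 1, a sum that is not direct would give $\dim E\le\Lambda+3D(D-1)$, a contradiction. For part 2, remove $D$ members of each orbit. The remaining dimensions add up to more than $\dim E$, so their sum is not direct. Restoring the removed members gives a spanning configuration. □

*Proof of Lemma 3:* The hypothesis implies $F(I+m)\le2(I-1)N$, and so $F<2N$. Call $y=(y_f^\pm)_f$ *general* if, for either sign, any $\min(F,N)$ of its vectors are independent. For such $y$, put

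$$\pi_y(t)=\sum_f\big(t_fy_f^++t_f^{-1}y_f^-\big),\qquad t\in(\mathbb C^*)^F,$$

and let $Z_y\subset W$ be the closure of the image. The differential of $\pi_y$ has image $S(t)$, so $Z_y$ is irreducible of dimension $F$. It is unchanged when the pairs $y_f^\pm$ are reordered or replaced by $\tau_f^{\pm1}y_f^\pm$.

We first prove that $Z_y$ determines a general $y$ up to these changes, and that $\pi_y(t)$ determines $t$ for generic $t$.

For generic $t$ we have $y_f^+\notin S(t)$ for every $f$. To check this, split the other $F-1$ indices into two sets of size at most $N-1$, and send their parameters to infinity and to zero, respectively. A generic functional $\nu$ annihilating $S(t)$ therefore satisfies

$$t_f\,\nu(y_f^+)=t_f^{-1}\,\nu(y_f^-)\ne0\qquad\text{for all }f. \tag{13}$$

The pairs $(t,\nu)$ form a manifold of dimension $F+(2N-F)=2N$. By (13), $\nu$ determines $t$ up to signs. Thus $\nu$ is a local coordinate system at a generic pair, and there

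$$\nu(\pi_y(t))=2\sum_f\sqrt{Q_f(\nu)},\qquad Q_f(\nu)=\nu(y_f^+)\,\nu(y_f^-),$$

for suitable branches of the square roots.

Suppose that $y'$ is general and $Z_{y'}=Z_y$. At a generic point $\pi_y(t)=\pi_{y'}(t')$, both differentials have the tangent space of $Z_y$ as their image. The equalities in (13) therefore hold for $(t',y')$ as well. Consequently,

$$\sum_f\sqrt{Q_f}=\sum_f\sqrt{Q'_f}$$

on an open subset of $W^*$.

The quadratics on either side are squarefree and pairwise nonproportional. Square roots of pairwise nonproportional squarefree polynomials are linearly independent, since they belong to distinct characters of the Galois group of the field they generate. After reordering, we obtain $Q'_f=Q_f$ for every $f$. This means that $y_f'^{\,\pm}=\tau_f^{\pm1}y_f^\pm$.

Now take $y'=y$. For generic $t$, equation (13) shows that any $t'$ with $\pi_y(t')=\pi_y(t)$ satisfies $t'_f=\pm t_f$. If the signs differed on a nonempty set $P$, we would have $\sum_{f\in P}t_fy_f^+=0$. This is false for generic $t$, so $t'=t$.

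To finish, fix generic $y$ and generic parameters for the first $I-1$ rows. By hypothesis, these rows have finitely many decompositions. Each has a general $y'$, because a proper closed subset of the domain of a generically finite map cannot dominate its image. They give a finite list of varieties $Z_{y'}$, and this list does not depend on the last row.

A generic last row is a generic point of $Z_y$. It therefore lies on a member $Z_{y'}$ of the list only if $Z_{y'}=Z_y$. Any decomposition of all $I$ rows thus has $y'=y$ after reordering and rescaling. Every row then determines its own parameters $t$, so the summands coincide. □
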